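\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{mathtools,amsfonts,amssymb}

\newcommand{\st}{\mathcal{X}}
\newcommand{\fs}{\mathcal{F}}
\newcommand{\gd}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dft}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\ind}{\textnormal{ind}}
\newcommand{\LC}{\textnormal{LC}}
\newcommand{\pr}{\textnormal{pr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\concept}[1]{\textbf{#1}}

\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Th}{Theorem}
\newtheorem{Rem}{Remark}

\title{\LARGE\bf A Sharp Local Connectivity Threshold\\ in the Poincar\'e-Hopf Theorem for Hybrid Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kvalheim's Poincar\'e-Hopf theorem for Lipschitz hybrid systems with finitely many equilibria, all interior, assumes a compact, locally contractible state space. We determine how much local connectivity is needed when the state space lies in an $n$-manifold, is homotopy dominated by a finite polyhedron, and is locally contractible near the guard. Local $(n-3)$-connectedness suffices. Local $(n-4)$-connectedness does not: for each $n\geq 3$, a single contractible, locally $(n-4)$-connected compact subset of $\R^n$ is forward invariant under smooth vector fields realizing every finite list of indices, including the empty list.
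\end{abstract}

\section{Introduction}\label{sec:intro}

The Poincar\'e-Hopf theorem expresses a signed count of the equilibria of a vector field as an Euler characteristic. Kvalheim \cite{kvalheim} extended it to hybrid systems, whose state spaces and guards are often singular. His only topological requirement on the compact state space $\st$ is local contractibility. This makes $\st$ a Euclidean neighborhood retract (ENR), so that the Lefschetz theorem applies.

The terms in his formula make sense under much weaker assumptions. The correction due to the guard is defined in a neighborhood of the guard. The Euler characteristic is defined whenever $\st$ is homotopy dominated by a finite polyhedron, for example when $\st$ is contractible. We ask how much local connectivity such a space needs for the formula to be true.

The answer depends on the ambient dimension $n$. It suffices that small spheres of dimension at most $n-3$ contract in small sets (Theorem~\ref{th:main}). If $n-3$ is replaced by $n-4$, then the state space need not constrain the indices at all (Theorem~\ref{th:example}). For instance, a compact, contractible, locally connected set which is forward invariant under a Lipschitz vector field must contain an equilibrium in $\R^3$, but need not in $\R^4$.

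The other index and equilibrium theorems for invariant sets that we know of work with neighborhood retracts or isolating neighborhoods \cite{srzednicki,mccord,benel}, as do the recent \cite{desa,rivas}. In fixed point theory, Lefschetz and Begle \cite{lefschetz,begle} relaxed local contractibility to homological local connectedness in every degree; see also \cite{minc}. Our last step uses their method of realizing chains. The spaces in Theorem~\ref{th:main} can, however, have arbitrarily small $(n-2)$-cycles which bound nothing small. An example is the cone in $\R^3$ over a Sierpi\'nski carpet. The main work is to dispose of these cycles using the dynamics.

The closest earlier examples concern maps. Borsuk \cite{borsuk} bored spiral tunnels in a solid cylinder to obtain an acyclic, locally connected continuum without the fixed point property. Kinoshita \cite{kinoshita} found a contractible example which is not locally connected: a can containing a spiral roll, whose top and bottom are turned in opposite directions. Both are described in \cite{bing}. We borrow both ideas, and for $n=3$ our set is a thickening of Kinoshita's. What our examples add is smooth dynamics, optimal local connectivity in every dimension, and all index sums on one fixed set.

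\section{Main results}

\subsection{Hybrid systems}

We use the setting of \cite{kvalheim}. A hybrid system has a state space $\st$, a closed guard $\gd$, a local semiflow $\varphi$ on $\fs=\st\setminus\gd$, and a multivalued reset from $\gd$ to $\st$. The reset has no effect on the equilibria of $\varphi$, so it is arbitrary and will not be mentioned again. The following definition collects the hypotheses of \cite[Thm~1]{kvalheim} other than local contractibility.

\begin{Def}
Let $M$ be a smooth $n$-manifold with corners. A triple $(\st,\gd,\dft)$ is \concept{admissible} in $M$ if $\gd\subset\st\subset M$ are compact, $\dft$ is a locally Lipschitz vector field over $\st$ generating a continuous local semiflow on $\fs$, and the zeros of $\dft|_{\fs}$ form a finite subset of the interior of $\st\setminus\partial M$ in $M\setminus\partial M$.
\end{Def}

Modes lying in manifolds of different dimensions can be treated one at a time, since all quantities below are additive.

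\subsection{Motivation: rings threaded on trajectories}

Here is an informal account of why degree $n-2$ is special. A small $(n-2)$-cycle of $\st$ which does not bound nearby is a ring around a thin tunnel in the complement of $\st$. The complement is backward invariant, so the ring is threaded on a trajectory whose entire past avoids $\st$. A deformation of $\st$ can only slide the ring along that trajectory, and one fixed deformation slides it a bounded distance. Thus, if $\st$ is contractible, thin tunnels must close up in bounded forward time. They can then be filled without changing the homotopy type. A cycle of dimension $n-3$ surrounds a sheet of trajectories instead, and it can slip off the side of the sheet.

\subsection{Statement of results}

The property $\LC^k$, finite domination, and the guard index $\Xi_{\dft}(\gd)$ are recalled in \S\ref{sec:prelim}. We write $\ind$ for the Hopf index.

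\begin{Th}\label{th:main}
Let $(\st,\gd,\dft)$ be admissible in a manifold of dimension $n\geq2$. Assume that
\begin{enumerate}
\item[(i)] $\st$ is finitely dominated;
\item[(ii)] $\st$ is $\LC^{n-3}$;
\item[(iii)] $\st$ is locally contractible at each point of some neighborhood of $\gd$.
\end{enumerate}
Then
\begin{equation}\label{eq:main}
\sum_{z\in\fs\cap\dft^{-1}(0)}\ind_{(-\dft)}(z)=\chi(\st)-\Xi_{\dft}(\gd).
\end{equation}
\end{Th}

Compact ENRs satisfy (i)--(iii). Condition (ii) is vacuous for $n=2$ and means local connectedness for $n=3$. Condition (iii), which is vacuous for $\gd=\varnothing$, ensures that $\Xi_{\dft}(\gd)$ is defined. The next result shows that (ii) is optimal.

\begin{Th}\label{th:example}
For every $n\geq3$ there is a compact, contractible, $\LC^{n-4}$ set $\st\subset\R^n$, equal to the closure of its connected interior, with the following property. For any integers $m_1,\dots,m_\ell$, $\ell\geq0$, there is a $C^\infty$ vector field $\dft$ on $\R^n$ such that $(\st,\varnothing,\dft)$ is admissible and $-\dft$ has exactly $\ell$ zeros in $\st$, of indices $m_1,\dots,m_\ell$.
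\end{Th}

Since $\st$ does not depend on the list, no redefinition of $\chi(\st)$ can restore \eqref{eq:main}. Nor can (i) be weakened to finite generation of \v{C}ech cohomology, although passing to \v{C}ech theory does remove the local hypothesis on an inflowing guard \cite[Rem.~1]{kvalheim}.

\begin{Th}\label{th:cech}
For every $n\geq2$ there is a compact $\LC^{n-3}$ set $Y\subset\R^n$ with the \v{C}ech cohomology of $S^{n-1}$, and there are $C^\infty$ vector fields $\uu_0,\uu_1$ with $(Y,\varnothing,\uu_i)$ admissible, for which the left side of \eqref{eq:main} equals $1$ and $1-(-1)^n$, respectively.
\end{Th}

\begin{Rem}
Empty guards are used only for simplicity. The proof of Theorem~\ref{th:example} allows one further zero to be prescribed as a linear sink. Declaring a small closed ball about it to be the guard gives examples with $\Xi_{\dft}(\gd)=1$ and arbitrary indices in $\fs$.
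\end{Rem}

\section{Preliminaries}\label{sec:prelim}

\subsection{Standard notions}\label{sec:standard}

Homology is singular with rational coefficients, and $\widetilde H$ is reduced homology. A space $X$ is \concept{finitely dominated} if its identity is homotopic to a composition $X\xrightarrow{a}L\xrightarrow{b}X$ with $L$ a finite polyhedron. In that case $\chi(X)=\sum_j(-1)^j\dim H_j(X)$ is defined.

A map $e\colon N\to X$ is \concept{locally nullhomotopic} at $p$ if, for each neighborhood $U$ of $e(p)$, it restricts to a nullhomotopic map from some neighborhood of $p$ into $U$. The space $X$ is \concept{locally contractible} at a point if its identity is locally nullhomotopic there. Note that $e$ is locally nullhomotopic at $p$ if $X$ is locally contractible at $e(p)$, or if $e$ factors through a finite polyhedron. A locally compact, locally contractible subset of a manifold is an ENR \cite[IV.8.12]{doldbook}.

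The space $X$ is $\LC^k$, or \concept{locally $k$-connected}, if every neighborhood $U$ of a point contains a neighborhood $U'$ of it such that all maps $S^j\to U'$ with $0\leq j\leq k$ are nullhomotopic in $U$. For a compact $\LC^k$ subset $X$ of a manifold, extension over successive skeleta gives two standard facts about maps defined on finite complexes of dimension at most $k$ \cite[Ch.~V]{hu}.
\begin{enumerate}
\item[(L1)] Given $\eps>0$, every such map into a sufficiently small neighborhood of $X$ is $\eps$-close to a map into $X$.
\item[(L2)] Given $\eps>0$, every such map into $X$ with sufficiently small image is nullhomotopic in a subset of $X$ of diameter less than $\eps$.
\end{enumerate}

We also use \concept{Borsuk's criterion} \cite[Ch.~XI]{es}: if $\Omega\subset\R^m$ is bounded and open and $q\in\Omega$, then the inclusion $\partial\Omega\to\R^m\setminus\{q\}$ is not nullhomotopic.

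Finally, let $M$ be a triangulated closed manifold. Order its vertices, so that simplicial chains are singular chains. Cellular approximation gives a chain retraction $\pi$ from singular to simplicial chains which preserves each subcomplex. Let $U\subset M$ be open, and let $g\colon\overline U\to M$ be continuous with no fixed point on $\partial U$. The local form of Hopf's trace formula \cite{oneill,siegberg} states that, for all sufficiently fine subdivisions, the fixed point index \cite{dold} of $g|_U$ equals
\begin{equation}\label{eq:trace}
\sum_{\sigma\subset U}(-1)^{\dim\sigma}\langle\pi g_\#\sigma,\sigma\rangle.
\end{equation}
Here $\sigma$ ranges over closed simplices, and $\langle c,\sigma\rangle$ is the coefficient of $\sigma$ in $c$.

\subsection{The ambient flow and the guard index}\label{sec:flow}

For the rest of \S\ref{sec:prelim}, assume the hypotheses of Theorem~\ref{th:main}. Enlarge $M$ to a boundaryless $n$-manifold and double a compact smooth neighborhood of $\st$. We may then assume that $M$ is a closed Riemannian $n$-manifold. Its open balls are denoted by $B(x,\eps)$.

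As in \cite{kvalheim}, choose a nonnegative Lipschitz function $\alpha$ on $\st$ with zero set $\gd$. Extend $\alpha\dft$ to a Lipschitz vector field $\w$ on $M$, with flow $\Phi$. This flow fixes $\gd$ and reparametrizes $\varphi$ on $\fs$, so the closed set $\st$ is forward invariant. The zero set of $\w|_{\st}$ is
\[
Z\coloneqq\gd\cup(\fs\cap\dft^{-1}(0)).
\]
Since $\st$ is locally contractible near $Z$, there is an open set $W\supset Z$ in $M$ such that $\st\cap W$ is an ENR and there is a retraction $\rho\colon W\to\st\cap W$. Fix an open set $W_0\supset Z$ with $\overline{W_0}\subset W$.

By Yorke's lower bound on periods \cite{yorke}, for small $\tau>0$ the fixed points of $f\coloneqq\Phi^\tau$ are exactly the zeros of $\w$. The \concept{guard index} $\Xi_{\dft}(\gd)$ is the fixed point index of $f$ on a small neighborhood of $\gd$ in the ENR $\st\cap W$ \cite[Def.~1]{kvalheim}. At a zero $z\in\fs$, a computation in coordinates shows that $f$ has index $\ind_{(-\dft)}(z)$ \cite[\S IV-A]{kvalheim}. The map $f\circ\rho$ has fixed set $Z$. By additivity and commutativity of the index, Theorem~\ref{th:main} is therefore equivalent to
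\begin{equation}\label{eq:goal}
\textnormal{index}\big((f\circ\rho)|_{W_0}\big)=\chi(\st).
\end{equation}

It is convenient to express local connectivity in terms of open neighborhoods.

\begin{Def}
Let $Y\subset M$ be compact, $B'\subset B\subset M$, and $j\geq0$. Write $B'\prec_jB$ \concept{relative to $Y$} if for every open $O\supset Y$ there is an open $O'$ with $Y\subset O'\subset O$ such that
\[
\widetilde H_j(O'\cap B')\longrightarrow\widetilde H_j(O\cap B)
\]
is zero. Call $Y$ \concept{$j$-tame} at $x\in M$ if every neighborhood $B$ of $x$ contains a neighborhood $B'$ of $x$ with $B'\prec_jB$.
\end{Def}

The relation persists if $B'$ is shrunk or $B$ is enlarged.

\begin{Lem}\label{lem:tame}
The set $\st$ is $j$-tame at $x$ if $x\notin\st$, if $x\in W$, or if $j\leq n-3$.
\end{Lem}

\begin{proof}
If $x\notin\st$, take $B'$ and $O'$ disjoint. If $x\in\st\cap W$, take $B'$ to be a small ball. For small $O'$, short geodesics deform the inclusion $O'\cap B'\to O\cap B$ to the restriction of $\rho$, which factors through the contractible set $B'$. In the last case, represent a cycle by a map from a finite $j$-complex. Move it into $\st$ using (L1) and short geodesics, and then apply (L2).
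\end{proof}

\subsection{Sections and thin tunnels}

A \concept{section} is a set $D\subset M$, identified homeomorphically with the closed unit ball of $\R^{n-1}$, such that
\[
\Psi(y,t)\coloneqq\Phi^t(y)
\]
is injective on $D\times[-c,c]$ for some $c>0$. We call $\Psi(D\times[-c,c])$ a \concept{box} with \concept{top} $\Phi^c(D)$. Write $D^\circ$ for the open unit ball and $\frac12D$ for the closed ball of radius $\frac12$. By invariance of domain, $\Psi\colon D^\circ\times\R\to M$ is a local homeomorphism. A small smooth disc transverse to $\w$ is a section. A trajectory meets a section at a discrete set of times.

The next lemma follows a construction of Bowen and Walters \cite{bw}.

\begin{Lem}\label{lem:sections}
For every $\eta>0$ there are pairwise disjoint sections $D_1,\dots,D_m\subset M\setminus\overline{W_0}$ such that each $x\in\st\setminus W$ reaches the interior of some $\frac12D_k$ at a time in $(0,\eta)$.
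\end{Lem}

\begin{proof}
Place a small section slightly downstream of each point of $\st\setminus W$. Compactness gives a finite family with times in $(0,\eta/2)$ and all the required properties except disjointness. We replace its members in turn.

Let $D$ be the next member and $\Sigma$ the union of the replacements made so far. Each $y\in\frac12D$ is the center of a closed ball $E_y\subset D$ such that $\Phi^s(E_y)$ misses $\Sigma\cup\overline{W_0}$ for all $s$ in some open subinterval of $(0,\min\{c,\eta/2\})$. Cover $\frac12D$ by the interiors of finitely many $\frac12E_y$. Choose distinct times $s$ for these balls, and replace $D$ by the sections $\Phi^s(E_y)$.
\end{proof}

A \concept{pore} of a section $D$ is a component $\Omega$ of $D\setminus\st$ whose closure lies in $D^\circ$. Its boundary $\partial\Omega$ in $D$ is contained in $\st$. For $q\notin\st$, let $T(q)\in(0,\infty]$ be the time at which $q$ first enters $\st$. Forward invariance gives
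\begin{equation}\label{eq:string}
\Phi^t(q)\notin\st\qquad\text{for all }t\in(-\infty,T(q)).
\end{equation}
The following lemma is the main point of the proof.

\begin{Lem}\label{lem:short}
Let $\Omega_i$ be pores of a section $D$ which shrink to a point $p\in D^\circ$. Let $q_i\in\Omega_i$ satisfy $T(q_i)\to T_*\in[0,\infty]$. Then $T_*<\infty$, and $\Phi^t(p)\notin W$ for $0\leq t<T_*$.
\end{Lem}

\begin{proof}
We may assume $T_*>0$. Note that $p\in\st$. Put
\[
\widetilde\st\coloneqq\{(y,t)\in D^\circ\times(-\infty,T_*)\colon\Psi(y,t)\in\st\},
\]
and let $\pr$ be the projection to $D^\circ$.

\emph{Claim.} Let $N$ be a compact neighborhood of $p$ in $\st\cap D^\circ$, and let $h_s\colon N\to\widetilde\st$, $0\leq s\leq1$, be a homotopy with $h_0(y)=(y,0)$. Then $\pr\,h_1(p)=p$, and $\Psi\circ h_1\colon N\to\st$ is not locally nullhomotopic at $p$.

The image of $h$ is compact. Hence for large $i$ its time coordinates are less than $T(q_i)$, and \eqref{eq:string} shows that $\pr\circ h$ avoids $q_i$. Also $\partial\Omega_i\subset N$ for large $i$. By Borsuk's criterion,
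\[
\pr\circ h_1\colon\partial\Omega_i\to\R^{n-1}\setminus\{q_i\}
\]
is then not nullhomotopic. In particular $h_1$ is not constant. If $\pr\,h_1(p)\neq p$, this map would eventually take values in a ball avoiding $q_i$, which is impossible. Finally, suppose $\Psi\circ h_1$ were locally nullhomotopic at $p$. After shrinking $N$, we could lift a small nullhomotopy by the local inverse of $\Psi$ at $h_1(p)$ and append it to $h$. The resulting homotopy would end at a constant map, which has just been excluded. This proves the claim.

Applying it to $h_s(y)=(y,st)$ shows that $\Phi^t(p)\notin W$ for $0\leq t<T_*$.

Now suppose $T_*=\infty$. By (i), there is a homotopy $F_s\colon\st\to\st$ from the identity to a map $F_1$ factoring through a finite polyhedron. Put $\gamma(s)=F_s(p)$. Let $J$ be the set of $s\in[0,1]$ for which $\gamma|_{[0,s]}$ lifts through $\Psi$ to a path in $D^\circ\times\R$ starting at $(p,0)$. Lifts are unique, and $J$ is a relatively open interval containing $0$.

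If $s\in J$, finitely many local inverses of $\Psi$ along the lifted path give a lift of $F$ on $N\times[0,s]$, for some small $N$. The claim shows that the lift of $\gamma$ has the form $(p,t(s))$, and that $\gamma(s)\notin W$.

Let $s_*=\sup J$. Then $\gamma(s_*)\in\st\setminus W$, so $\gamma(s_*)$ lies in the interior $U$ of a box. For $s<s_*$ close to $s_*$, the continuous function $t(s)$ stays in one component of $\{t\colon\Phi^t(p)\in U\}$. On that component, $t$ differs by a constant from the time coordinate of the box. Therefore $t(s)$ has a finite limit as $s\uparrow s_*$, and $s_*\in J$. It follows that $J=[0,1]$. The claim now says that $F_1|_N$ is not locally nullhomotopic at $p$, although it factors through a finite polyhedron. This is a contradiction.
\end{proof}

We next fill the thin tunnels that meet a given family of sections.

\begin{Lem}\label{lem:fill}
Let $\eps>0$ and let $A$ be a neighborhood of $\st\setminus W_0$. There is a compact forward invariant set $\st'\supset\st$ such that:
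\begin{enumerate}
\item[(a)] $\st'\setminus\st\subset A\setminus\overline{W_0}$, and $\Phi^T(\st')\subset\st$ for some $T>0$;
\item[(b)] $\st'$ is $j$-tame at each point of $\st'\setminus W_0$ for $j\leq n-3$;
\item[(c)] each $x\in\st'\setminus W_0$ has a neighborhood $B'$ with $B'\prec_{n-2}B(x,\eps)$ relative to $\st'$.
\end{enumerate}
\end{Lem}

\begin{proof}
Choose $\eta>0$ so that trajectories travel less than $\eps/2$ in time $\eta$. Take the sections of Lem.~\ref{lem:sections} and put $\Sigma=\bigcup_kD_k$. Distances within a section will be measured in its Euclidean coordinates. For $0<\delta<\frac12$, let $\Omega_\delta$ be the union, over all $k$, of the components of $D_k\setminus\st$ which meet $\frac12D_k$ and have diameter less than $\delta$. These components are pores.

\emph{Proof of (a).} We assert that there are $\delta,T$ such that each $q\in\Omega_\delta$ satisfies $T(q)\leq T$ and stays in $A\setminus\overline{W_0}$ until time $T(q)$. Otherwise, choose $q_i$ violating this with $\delta=1/i$ and $T=i$. A subsequence satisfies the hypotheses of Lem.~\ref{lem:short}. Thus $T(q_i)\to T_*<\infty$, and the trajectory segments converge to $\Phi^{[0,T_*]}(p)\subset\st$. This limit avoids $W$ if $T_*>0$, and is a point of $\Sigma$ if $T_*=0$. In either case it lies in the interior of $A\setminus\overline{W_0}$, a contradiction.

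Fix such $\delta,T$. The set $C=(\st\cap\Sigma)\cup\Omega_\delta$ is compact, because its complement in $\Sigma$ is a union of components of $\Sigma\setminus\st$. Hence
\[
\st'\coloneqq\st\cup\Phi^{[0,T]}(C)
\]
is compact and forward invariant, and satisfies (a).

Put $P=\st'\setminus\st$. Since $\Psi$ is open, a point $\Phi^t(q)\in P$ with $q\in\Omega_\delta$ and $t>0$ is interior to $P$ in $M$. All other points of $P$ lie in $\Omega_\delta$. As the $D_k$ are disjoint, it follows that
\begin{equation}\label{eq:open}
P\cap E\text{ is open in }E
\end{equation}
whenever $E$ is some $D_k$ or is a section disjoint from $\Sigma$.

\emph{Proof of (b).} Let $x\in\st'\setminus W_0$, so that $\w(x)\neq0$. We show, for any $j\geq0$, that if $\st$ is $j$-tame at $x$ then so is $\st'$. By Lem.~\ref{lem:tame} this proves (b), and it also proves (c) unless $x\in\st\setminus W$.

Given a neighborhood $B$ of $x$, choose a neighborhood $B_1$ with $B_1\prec_jB$ relative to $\st$. Choose a box $B'\subset B_1$ about $x$ whose top $E$ misses $\Sigma$. Given an open $O\supset\st'$, choose an open $O_1\supset\st$ such that reduced $j$-cycles in $O_1\cap B_1$ bound in $O\cap B$. Take $\nu>0$ so small that the $\nu$-neighborhoods in $E$ of $\st\cap E$ and $\st'\cap E$ lie in $O_1$ and $O$, respectively.

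By forward invariance and compactness, there is an open $O'\supset\st'$ such that every point of $O'\cap B'$ flows, within $O\cap B'$, to a point of $E$ at distance less than $\nu$ from $\st'\cap E$. It thus suffices to fill a reduced $j$-cycle $z$ in the $\nu$-neighborhood of $\st'\cap E$ in $E$.

Write $z=\partial c$ in the ball $E$. After subdivision, all simplices of $c$ have diameter less than $\nu$. Split $c=c_1+c_2$, where $c_1$ consists of the terms meeting $\st'$. Then $c_1$ lies in $O\cap B$. The cycle $z-\partial c_1=\partial c_2$ avoids $\st'$ but lies within $\nu$ of $\st'\cap E$. By \eqref{eq:open}, a point of $\st'\cap E$ nearest to a point of $E\setminus\st'$ belongs to $\st$. Therefore $\partial c_2$ lies in $O_1\cap B_1$ and bounds in $O\cap B$. Hence so does $z$.

\emph{Proof of (c).} Let $x\in\st\setminus W$. It flows in a time in $(0,\eta)$ to an interior point $p$ of some $\frac12D_k$. Let $E\subset\frac12D_k\cap B(x,\eps)$ be an open ball of $D_k$ about $p$, of diameter less than $\delta$. On a small neighborhood $B'\subset B(x,\eps/2)$ of $x$, there is a continuous time in $(0,\eta)$ at which trajectories hit $E$.

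By \eqref{eq:open}, $P\cap D_k$ is open and closed in $D_k\setminus\st$. So each component of $D_k\setminus\st'$ is a component of $D_k\setminus\st$ which was not filled. If it meets $\overline E$, it has diameter at least $\delta$ and must leave $\overline E$.

Given an open $O\supset\st'$, cover $\overline E\setminus O$ by finitely many closed balls in $D_k\setminus\st'$ centered in $\overline E$. Join each ball to $D_k\setminus\overline E$ by a path in $D_k\setminus\st'$. The union $R$ of these balls and paths is compact and disjoint from $\st'$, and $E\setminus R\subset O$. The complement of $E\setminus R$ in the sphere $\R^{n-1}\cup\{\infty\}$ is connected. Alexander duality gives
\[
\widetilde H_{n-2}(E\setminus R)=0.
\]
Let $O'$ consist of the points which remain in $O\setminus R$ during the time interval $[0,\eta]$. This is an open neighborhood of $\st'$. The flow deforms the inclusion $O'\cap B'\to O\cap B(x,\eps)$ to a map into $E\setminus R$, proving (c).
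\end{proof}

\section{Proofs of Theorems~\ref{th:main}--\ref{th:cech}}

\subsection{Proof of Theorem~\ref{th:main}}

We prove \eqref{eq:goal} by computing the Lefschetz number of a chain map in two ways.

\emph{Step 1: choice of scales.} Let $a\colon\st\to L$ and $b\colon L\to\st$ be as in the definition of finite domination. The map $a$ extends to an open neighborhood $V$ of $\st$, so $H_\bullet(\st)\to H_\bullet(V)$ is injective. Let $A$ be a compact neighborhood of $\st\setminus W_0$ on which $f$ has no fixed point. Choose $\eps>0$ so small that:
\begin{itemize}
\item the $(n+4)\eps$-neighborhood of $\st$ lies in $V$;
\item balls of radius at most $(n+4)\eps$ are contractible;
\item for $x\in A$, the distance from $x$ to $f(B(x,\eps))$ exceeds $2\eps$.
\end{itemize}
Shrink $A$ so that it lies in the $\eps$-neighborhood of $\st$.

We choose a set $\st'$ as in Lem.~\ref{lem:fill} and numbers $\eps_n=\eps$, $0<4\eps_j\leq\eps_{j+1}$, such that
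\begin{equation}\label{eq:scales}
B(x,2\eps_j)\prec_jB(x,\eps_{j+1}/2)\quad\text{relative to }\st'
\end{equation}
for all $x\in\st'\setminus W_0$ and $0\leq j\leq n-1$. The order of the choices matters.

First, if $B$ is a box with interior $B^\circ$, then $B^\circ\prec_{n-1}B$ relative to \emph{every} compact forward invariant set. Indeed, for small $O'$ the flow pushes $O'\cap B^\circ$, within $O\cap B$, into an open subset of the interior of the top. Open subsets of $\R^{n-1}$ have no homology in degree $n-1$. A Lebesgue number for a cover of $A$ by interiors of small boxes therefore gives $\eps_{n-1}$ before $\st'$ is chosen.

Next apply Lem.~\ref{lem:fill} with $\eps_{n-1}/4$ and $A$, obtaining $\st'$ with $\st'\setminus W_0\subset A$. Part (c) and compactness give $\eps_{n-2}$. Part (b) and compactness give the remaining $\eps_j$ in decreasing order of $j$.

\emph{Step 2: a chain map.} Triangulate $M$, and let $K$ consist of the simplices meeting $\st'$ and their faces. This is a neighborhood of $\st'$. Take the mesh less than $\eps_0$ and so small that:
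\begin{itemize}
\item formula \eqref{eq:trace} applies to $f\circ\rho$ on $W_0$;
\item $\rho$ moves points of $K\cap W_0$ by less than $\eps_0$;
\item each simplex $\sigma\not\subset W_0$ of $K$ lies in a ball $B(x_\sigma,\eps_0)$ with $x_\sigma\in\st'\setminus W_0$.
\end{itemize}
The last two conditions can be met by compactness, since $\st'\cap\overline{W_0}\subset\st$.

The identity of $\st'$ is homotopic to $b\circ a\circ\Phi^T$. The map $a\circ\Phi^T\colon\st'\to L$ extends to a neighborhood of $\st'$. The homotopy then extends to a smaller neighborhood, with values in the interior of $K$. Hence there is an open $O_n\supset\st'$ whose inclusion in $K$ is homotopic to a map into $\st$. Shrink $O_n$ so that $\Phi^t(O_n)\subset K$ for $0\leq t\leq\tau$.

By \eqref{eq:scales} there are open sets $O_n\supset\dots\supset O_0\supset\st'$ such that, for each of the finitely many $x_\sigma$, reduced $j$-cycles in $O_j\cap B(x_\sigma,2\eps_j)$ bound in $O_{j+1}\cap B(x_\sigma,\eps_{j+1}/2)$.

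We define an augmentation-preserving chain map $\kappa$ from the simplicial chains of $K$ to the singular chains of $O_n$. For each $j$-simplex $\sigma$, the chain $\kappa\sigma$ will lie in $O_j$ and within $\eps_j$ of $\sigma$. If $\sigma\subset W_0$, put $\kappa\sigma=\rho_\#\sigma$. For any other vertex, put $\kappa\sigma=x_\sigma$. For any other $(j+1)$-simplex, the reduced cycle $\kappa\partial\sigma$ lies, by induction, in $O_j\cap B(x_\sigma,2\eps_j)$. Let $\kappa\sigma$ be a chain in $O_{j+1}\cap B(x_\sigma,\eps_{j+1}/2)$ with this boundary.

Since $f(O_n)\subset K$, the formula
\[
\theta\coloneqq\pi\circ f_\#\circ\kappa
\]
defines an endomorphism of the simplicial chain complex of $K$.

\emph{Step 3: the trace on chains.} If $\sigma\not\subset W_0$, then $\sigma$ and $\kappa\sigma$ lie in $B(x_\sigma,\eps)$, whereas $f_\#\kappa\sigma$ is farther than $2\eps$ from $x_\sigma$. The map $\pi$ enlarges supports by at most the mesh, so $\langle\theta\sigma,\sigma\rangle=0$. If $\sigma\subset W_0$, then $\theta\sigma=\pi(f\circ\rho)_\#\sigma$. Simplices outside $K$ contribute nothing to \eqref{eq:trace}, because $f\circ\rho$ takes values in $\st\subset K$. Thus the Lefschetz number of $\theta$ is the left side of \eqref{eq:goal}.

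\emph{Step 4: the trace on homology.} Let $I$ be the image of $H_\bullet(\st)$ in $H_\bullet(K)$, and let $\iota\colon K\to V$ be the inclusion. By the choice of $V$, we have $I\cong H_\bullet(\st)$, and $\iota_*$ is injective on $I$. The map $f\colon O_n\to K$ is homotopic to the inclusion, hence to a map into $\st$. So the image of $\theta_*$ lies in $I$.

Both $\sigma$ and $\kappa\sigma$ lie within $\eps$ of $\sigma$. By induction on $j=\dim\sigma$, we can build a chain homotopy between $\kappa$ and the inclusion whose value on $\sigma$ lies in the contractible ball of radius $(j+2)\eps$ about a vertex of $\sigma$. These balls lie in $V$. Consequently $\iota_*\theta_*=\iota_*$, and $\theta_*$ is the identity on $I$.

Thus $\theta_*$ is a projection onto $I$, and its Lefschetz number is $\chi(\st)$. Hopf's trace formula now gives \eqref{eq:goal}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:cech}}\label{sec:Y}

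We write $d\geq2$ for the dimension, since the construction will be reused with $d=n-1$.

\emph{The set.} Let $\Delta\subset\R^d$ be the closed unit ball. Identify an open solid torus in its interior (an annulus if $d=2$) with $(\R/2\pi\Z)\times\R^{d-1}$. Denote the coordinates by $(\vartheta,\zeta)$ and the core circle $\{\zeta=0\}$ by $C$. Fix a unit vector $e_1\in\R^{d-1}$. The map
\[
(t,\xi)\longmapsto\big(t\bmod2\pi,\ e^{-t}(e_1+\xi/10)\big),\qquad|\xi|<2,
\]
is injective because $1.2\,e^{-2\pi}<0.8$. It is a diffeomorphism onto an open tube, on which we use $(t,\xi)$ as coordinates. Put
\[
Q(t,\xi)\coloneqq|\xi|^2+\min\{t,0\}^2.
\]
This is the squared distance, in these coordinates, to the ray $\Gamma=\{t\geq0,\ \xi=0\}$. Define
\[
S\coloneqq\{Q<1\},\qquad Y\coloneqq\Delta\setminus S.
\]
Then $\overline S=\{Q\leq1\}\cup C$, and $Y$ is the closure of its interior. Since $S$ is contractible, Alexander duality shows that $Y$ has the \v{C}ech cohomology of a $(d-1)$-sphere.

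\emph{Local connectivity.} Push each point of $S\setminus\Gamma$ directly away from its nearest point on $\Gamma$ until it reaches $\{Q=1\}$. This defines a retraction $\varrho\colon\Delta\setminus\Gamma\to Y$. It is continuous at $C$ because the displacement in $\R^d$ is $O(e^{-t})$.

Given a neighborhood $U$ of $y\in Y$, choose a convex, relatively open neighborhood $U'$ of $y$ in $\Delta$ with $\varrho(U'\setminus\Gamma)\subset U$. A map from a $j$-sphere into $U'\cap Y$, with $j\leq d-3$, extends to a map from the $(j+1)$-ball into $U'$. Since $(j+1)+1<d$, general position lets us perturb the extension on the open preimage of $S$ so that it avoids $\Gamma$. We keep the perturbed values in $U'\cap S$ and let the error tend to zero at the boundary of that preimage. Composition with $\varrho$ gives a nullhomotopy in $U$. Hence $Y$ is $\LC^{d-3}$.

\emph{The vector fields.} The field $\partial_t$ is the restriction to the tube of the smooth nonvanishing field $\uu=\partial_\vartheta-\zeta\cdot\partial_\zeta$. Choose bounded smooth functions $\mu$ and $\omega\geq0$ on $\R$ such that:
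\begin{itemize}
\item $t\mu(t)>0$ for $t\neq0$;
\item $\mu(t)=t$ and $\omega(t)=1$ near $0$;
\item $\mu(t)=1$ and $\omega(t)=0$ for $t\geq1$.
\end{itemize}
Put
\[
\uu_0\coloneqq-\uu,\qquad\uu_1\coloneqq\mu(t)\,\partial_t+\omega(t)\,\xi\cdot\partial_\xi,
\]
with $\uu_1$ extended by $\uu$ near $C$. Both fields are smooth near $\overline S$. The first has no zero in $\overline S$. The second has exactly one, a linear source at $(t,\xi)=(0,0)$.

Keeping the fields unchanged near $\overline S$, extend them smoothly to $\R^d$ so that they equal $-x$ near $\partial\Delta$ and outside $\Delta$. By transversality we may assume that all their zeros are nondegenerate.

On $S$ we have
\begin{align*}
\uu_0Q&=-2\min\{t,0\}\geq0,\\
\uu_1Q&=2\mu(t)\min\{t,0\}+2\omega(t)|\xi|^2\geq0.
\end{align*}
Consider any continuously time-dependent convex combination of $\uu_0$ and $\uu_1$. Along a backward trajectory starting in $S$, the function $Q$ does not increase and the coordinate $t$ changes at a bounded rate. On each bounded time interval the trajectory therefore stays in a compact subset of $S$. Consequently,
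\begin{equation}\label{eq:noentry}
\text{no trajectory of such a combination enters }S.
\end{equation}

In particular, $Y$ is forward invariant for both fields, and their zeros in $Y$ are interior to $Y$. The indices of $-\uu_i$ in $\Delta$ sum to $1$. At the source in $S$, the index of $-\uu_1$ is $(-1)^d$. So the sums over $Y$ are
\begin{equation}\label{eq:I}
I_0=1,\qquad I_1=1-(-1)^d,
\end{equation}
as asserted. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:example}}

Use \S\ref{sec:Y} with $d=n-1$, and define
\[
\st\coloneqq\big(\Delta\times[-1,0]\big)\cup\big(Y\times[0,1]\big).
\]
This is the solid cylinder $\Delta\times[-1,1]$ with the slot $S\times(0,1]$ removed. Denote the last coordinate by $s$.

Pushing downward deforms $\st$ onto the convex set $\Delta\times[-1,0]$, so $\st$ is contractible. The same deformation shows that $\st$ is locally contractible where $s\leq0$. Where $s>0$, it is a product of $Y$ with an interval. Thus $\st$ is $\LC^{n-4}$. Its interior is dense, and is connected because each interior point can be moved downward into $\{-1<s<0\}$ through interior points.

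Fix an integer $k\geq0$ and $i\in\{0,1\}$. Choose a smooth function $\beta\colon\R\to\R$ with
\[
\beta(-1)>0,\qquad\beta(0)<0,\qquad\beta(1)<0,
\]
having exactly one zero in $(-1,0)$ and exactly $2k$ zeros in $(0,1)$, all simple. Then $\beta'<0$ at the negative zero and at exactly $k$ of the positive ones. Choose a smooth $\lambda\colon\R\to[0,1]$ equal to $i$ near those of these zeros where $\beta'<0$, and to $1-i$ near the others. Put
\[
\dft(x,s)\coloneqq\big((1-\lambda(s))\uu_0(x)+\lambda(s)\uu_1(x),\ \beta(s)\big).
\]

The solid cylinder is forward invariant. No trajectory enters the slot: its first component cannot enter $S$ by \eqref{eq:noentry}, and its last component cannot become positive because $\beta(0)<0$. Hence $\st$ is forward invariant.

The zeros of $\dft$ in $\st$ are finite in number and interior to $\st$. Near each one $\dft$ is a product field, so the index of $-\dft$ is the index of the relevant $-\uu_j$ times the sign of $-\beta'$. The negative zero of $\beta$ contributes the sum over all of $\Delta$, which is $1$. The positive zeros contribute sums over $Y$. The total is
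\[
1+k\,(I_i-I_{1-i}).
\]
By \eqref{eq:I}, $|I_0-I_1|=1$. We may therefore choose $k$ and $i$ to make this total equal to $m_1+\dots+m_\ell$.

Since the interior of $\st$ is connected, it contains a smoothly embedded closed ball with all these zeros in its interior. By Hopf's extension theorem \cite[Ch.~5]{hirsch}, we can change $\dft$ smoothly inside that ball so that $-\dft$ has exactly the prescribed zeros, with any local models of indices $m_1,\dots,m_\ell$. The field is unchanged near the boundary of $\st$, so $\st$ remains forward invariant. \hfill$\blacksquare$

\section{Conclusion}\label{sec:conclusion}

For admissible systems in dimension $n\geq3$ whose state spaces are finitely dominated and locally contractible near the guard, the condition $\LC^k$ guarantees the hybrid Poincar\'e-Hopf formula exactly when $k\geq n-3$. One degree lower, even a contractible state space can carry arbitrary indices. Arguments that deduce an equilibrium from the Euler characteristic of a safe set, as in \cite{desa}, therefore cannot be extended to singular sets on the basis of homotopy type alone.

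The proof of Theorem~\ref{th:main} relies on trajectories in the complement of the state space, and it does not give a fixed point theorem for general self-maps. It would be interesting to know whether the Lefschetz theorem holds for all self-maps of finitely dominated $\LC^{n-3}$ compact subsets of $\R^n$. We also do not know whether the fields in Theorem~\ref{th:example} can be chosen real analytic.

\end{document}
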